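\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\journal{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}^p}
\newcommand{\Mbar}{\overline{\mathcal{M}^p}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{frontmatter}

\title{An elementary existence proof for the maximum likelihood estimator
of a positive definite $M$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the precision matrix of a Gaussian vector is constrained to be
an $M$-matrix. A theorem of Slawski and Hein says that the likelihood then
has exactly one maximizer, provided that no sample variance vanishes and no
sample correlation equals one. We prove this theorem in a few lines.
Subtracting a suitable rank-one matrix from the sample covariance leaves a
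matrix with positive diagonal and negative off-diagonal entries. On
$M$-matrices, this remainder acts as a weighted $\ell_1$-penalty, so the
likelihood vanishes at infinity and attains its maximum. No use is made of
Perron--Frobenius theory, convex duality or ultrametric matrices.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

The precision matrix of a Gaussian random vector encodes its partial
correlations, and estimating it is a basic task of multivariate analysis.
When there are fewer observations than variables, the likelihood is
unbounded, and a common remedy is to add an $\ell_1$-penalty \cite{Ban2008}.
Another is to require all partial correlations to be non-negative. The
precision matrix then ranges over the positive definite $M$-matrices
\begin{equation*}
\M = \{\Omega = (\omega_{jk}) \in \R^{p \times p}:\;
\Omega = \Omega^{\top},\; \Omega \succ 0,\;
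\omega_{jk} \leq 0 \text{ for } j \neq k\},
\end{equation*}
and the distribution is called attractive, or totally positive of order two
\cite{Karlin1983}. Slawski and Hein \cite[Theorem 1]{SH2015} discovered that
under this constraint two observations are enough for the maximum likelihood
estimator to exist, however large $p$ is. Their proof expands the objective
in the eigenvectors of $\Omega$, applies the Perron--Frobenius theorem, and
distinguishes cases according to the irreducible blocks of $\Omega$ and their
sizes.

The simplest earlier proof that we know of is due to Lauritzen, Uhler and
Zwiernik \cite[Theorem 3.5]{LUZ2019}. It has three stages. First, strong
duality reduces the problem to finding a positive definite matrix that
dominates the sample covariance entrywise and has the same diagonal. Second,
a candidate, the single-linkage matrix, is defined by optimizing over paths
in a weighted graph and is shown to be ultrametric. Third, its positive
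definiteness is obtained from a theorem on inverses of ultrametric matrices
\cite[Theorem 3.5]{DMS2014}. The same construction is used in \cite{LZ2022}
for a penalized estimator. It also supplies starting points for algorithms,
which is not our concern here.

In this note, all three stages are replaced by one identity for the trace
term of the likelihood, followed by the extreme value theorem. The ingredients
have precedents. The closest is in Soloff, Guntuboyina and Jordan
\cite[Lemma 9 and proof of Theorem 1]{SGJ2020}. Starting from
$\mathbf{1}^{\top} \Omega \mathbf{1} \geq 0$, they show that
\begin{equation}\label{eq:sgj}
\sum_{j,k} |\omega_{jk}| \leq 2 \tr(\Omega), \qquad
\tr(\Omega \Gamma) \geq \Big(1 - \max_{j \neq k} \gamma_{jk}\Big) \tr(\Omega),
\end{equation}
where $\Gamma = (\gamma_{jk})$ is the population correlation matrix, whose
entries are non-negative. They use \eqref{eq:sgj} to bound the estimation
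error, and quote existence of the estimator from \cite{SH2015}. Our trace
bound rests on the same mechanism, applied to the sample covariance. For
combinatorial Laplacians, Pavez \cite{Pavez2022}, adapting \cite{Ying2021},
compares a linear lower bound on the trace with a polynomial upper bound on
the determinant, as we do. In that model the trace bound can be read off from
the parameterization by edge weights. Compactness of sublevel sets over $\M$
appears in the analysis of an algorithm in \cite[Lemma B.1]{Cai2023}; we claim
no priority for that property and have not compared the two derivations in
detail. What we contribute is the rank-one splitting \eqref{eq:split} below
and the short, complete proof of the Slawski--Hein theorem that it yields.

\paragraph{Outline}
Section \ref{sec:main} states the theorem and explains the splitting, and
Section \ref{sec:summary} summarizes. The proofs are given in the appendix and
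use none of the results just cited.

\paragraph{Notation}
The entries of a matrix carry the matching lowercase letter, and
$\norm{\Omega}_1 = \sum_{j,k} |\omega_{jk}|$, diagonal included. By $\Mbar$ we
mean the closed set of symmetric positive semidefinite matrices with
non-positive off-diagonal entries. Its non-singular members form $\M$. We write
$I$ for the identity, $e_j$ for its $j$-th column and $\mathbf{1}$ for the
all-ones vector.

\section{Sign-constrained maximum likelihood estimation and a rank-one
splitting}\label{sec:main}

\subsection{Problem formulation}

Given independent observations $x_1,\ldots,x_n$ of a Gaussian vector in $\R^p$
with known mean $\mu$, put
$S = n^{-1} \sum_{i=1}^n (x_i - \mu)(x_i - \mu)^{\top}$. Maximizing the
likelihood over $\M$ is the same as solving
\begin{equation}\label{eq:logdet}
\min_{\Omega \in \M} f(\Omega), \qquad
f(\Omega) = -\log \det(\Omega) + \tr(\Omega S).
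\end{equation}

\begin{theorem}[Slawski and Hein]\label{theo:main}
Let $S$ be a real symmetric $p \times p$ matrix such that
\begin{equation}\label{eq:cond}
s_{jj} > 0 \;\text{ for all } j, \qquad
s_{jk} < \sqrt{s_{jj} s_{kk}} \;\text{ for all } j \neq k.
\end{equation}
Then problem \eqref{eq:logdet} has exactly one minimizer.
\end{theorem}

In \cite{SH2015}, $S$ is a sample covariance matrix, and the second condition
reads $s_{jk} \neq \sqrt{s_{jj} s_{kk}}$. For such $S$ the two forms agree by
the Cauchy--Schwarz inequality. Theorem \ref{theo:main} thus contains the
original statement, including the case of correlations equal to $-1$. We have
omitted positive semidefiniteness of $S$ because the proof does not need it.

For $n \geq 2$ independent observations from any distribution with a Lebesgue
density, \eqref{eq:cond} holds almost surely. Indeed, the entries and the
$2 \times 2$ minors of the matrix with rows $(x_i - \mu)^{\top}$ are non-zero
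polynomials in the data. Its columns are therefore almost surely non-zero and
pairwise linearly independent, which makes the Cauchy--Schwarz inequality
strict.

Condition \eqref{eq:cond} cannot be weakened. For perfectly correlated pairs
this is deduced in \cite{SH2015} from the dual problem, but it too can be seen
directly.

\begin{prop}\label{prop:converse}
If a real symmetric matrix $S$ violates \eqref{eq:cond}, then $f$ is unbounded
below on $\M$.
\end{prop}

\subsection{The sign constraints as an $\ell_1$-penalty}

Let $v$ be the vector of the standard deviations $\sqrt{s_{jj}}$, multiplied
by a factor slightly less than one. Under \eqref{eq:cond}, the matrix
$vv^{\top}$ lies below $S$ on the diagonal and above $S$ off the diagonal. The
signs of $W = S - vv^{\top}$ therefore match those of every
$\Omega \in \Mbar$, and
\begin{equation}\label{eq:split}
\tr(\Omega S) = v^{\top} \Omega v + \sum_{j,k} |w_{jk}|\,|\omega_{jk}|.
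\end{equation}
On the constraint set, $f$ is thus a graphical lasso objective with input
covariance $vv^{\top}$ and a strictly positive penalty weight on every entry.
This explains why the estimator exists without a further penalty.

\paragraph{Example: two observations of three variables}
The matrix $S$ below has rank two. The choice
$v = (\sqrt{3}/2)\,\mathbf{1}$ gives
\begin{equation*}
S = \frac{1}{2}
\begin{pmatrix} 2 & 1 & -1 \\ 1 & 2 & 1 \\ -1 & 1 & 2 \end{pmatrix}
= \frac{3}{4}\, \mathbf{1}\mathbf{1}^{\top} + \frac{1}{4}
\begin{pmatrix} 1 & -1 & -5 \\ -1 & 1 & -1 \\ -5 & -1 & 1 \end{pmatrix}.
\end{equation*}
Hence $\tr(\Omega S) \geq \norm{\Omega}_1/4$ for all feasible $\Omega$,
although $S$ is singular.

\paragraph{Penalized and re-fitted estimators}
Two variants from \cite[Section 3]{SH2015} are covered as well. Adding
$\lambda \sum_{j \neq k} |\omega_{jk}|$ to $f$ amounts to replacing $S$ by the
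possibly indefinite matrix $S - \lambda(\mathbf{1}\mathbf{1}^{\top} - I)$. For
$\lambda \geq 0$, this matrix satisfies \eqref{eq:cond} whenever $S$ does.
Prescribing zeros off the diagonal amounts to intersecting $\Mbar$ with a
linear subspace containing $I$, and the proof applies to that intersection
without change.

\section{Summary}\label{sec:summary}

The hypothesis of the Slawski--Hein theorem leaves room to subtract a rank-one
matrix from $S$ so that the remainder has the sign pattern of an $M$-matrix.
The trace term then dominates a multiple of the $\ell_1$-norm, while the
determinant grows only polynomially. Existence of the estimator follows by
compactness, and uniqueness, as in the earlier proofs, by strict convexity.

\appendix

\section{Proof of Theorem \ref{theo:main}}

\paragraph{Existence}
By \eqref{eq:cond}, we can choose $\rho \in (0,1)$ with
$s_{jk} < \rho \sqrt{s_{jj} s_{kk}}$ for all $j \neq k$. Put
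$v_j = \sqrt{\rho s_{jj}}$ and $W = S - vv^{\top}$. Then $w_{jj} > 0$ for all
$j$ and $w_{jk} < 0$ for $j \neq k$, so $c = \min_{j,k} |w_{jk}|$ is positive.
Every $\Omega \in \Mbar$ satisfies $v^{\top} \Omega v \geq 0$,
$\omega_{jj} \geq 0$, and $\omega_{jk} \leq 0$ for $j \neq k$. Hence
\begin{equation*}
\tr(\Omega S) = v^{\top} \Omega v + \sum_{j,k} w_{jk}\, \omega_{jk}
\;\geq\; c \norm{\Omega}_1 .
\end{equation*}
Expanding the determinant over permutations gives
$\det(\Omega) \leq \prod_j \sum_k |\omega_{jk}| \leq \norm{\Omega}_1^p$. Thus,
on $\Mbar$,
\begin{equation*}
L(\Omega) := \det(\Omega)\, e^{-\tr(\Omega S)}
\;\leq\; \norm{\Omega}_1^p \, e^{-c \norm{\Omega}_1}
\;\longrightarrow\; 0 \quad \text{as } \norm{\Omega}_1 \to \infty.
\end{equation*}
Since $L$ is continuous, $\Mbar$ is closed and $L(I) > 0$, the function $L$
attains a positive maximum over $\Mbar$. A maximizer has positive determinant
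and so lies in $\M$. It minimizes $f$, because $L = e^{-f}$ on $\M$.

\paragraph{Uniqueness}
The set $\M$ is convex and $f$ is strictly convex; we recall the standard
computation. If $A, B \in \M$ are distinct, the eigenvalues
$\lambda_1,\ldots,\lambda_p$ of $A^{-1/2} B A^{-1/2}$ are positive and not all
equal to one, so
\begin{equation*}
\frac{f(A) + f(B)}{2} - f\Big(\frac{A + B}{2}\Big)
= \sum_{j=1}^p \log \frac{1 + \lambda_j}{2 \sqrt{\lambda_j}} > 0.
\end{equation*}
Therefore $A$ and $B$ cannot both be minimizers. \qed

\section{Proof of Proposition \ref{prop:converse}}

If $s_{jj} \leq 0$ for some $j$, let $u = e_j$. Otherwise
$s_{jk} \geq \sqrt{s_{jj} s_{kk}}$ for some $j \neq k$, and we let
$u = e_j/\sqrt{s_{jj}} - e_k/\sqrt{s_{kk}}$. In both cases $u \neq 0$,
$u^{\top} S u \leq 0$, and $I + t uu^{\top} \in \M$ for all $t \geq 0$.
Consequently,
\begin{equation*}
f(I + t uu^{\top}) \leq \tr(S) - \log(1 + t\, u^{\top} u),
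\end{equation*}
and the right-hand side tends to $-\infty$ as $t \to \infty$. \qed

\end{document}
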